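\documentclass{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic,float}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\Pm}{\mathbb P_m}
\newcommand{\Reg}{\mathrm{Reg}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Optimal Individualized Treatment Rules for Bivariate Survival
Outcomes without a Censoring Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

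\begin{document}
\maketitle

\begin{abstract}
We study how to choose among several treatments so as to maximize the probability
that two right-censored event times both exceed given horizons. Ren, Cui and Su
(2026) obtained value consistency, without a rate, under log-normal margins, a
parametric copula and consistently estimated censoring probabilities. We construct
a softmax policy that needs none of these and has expected regret of order
$n^{-(1+\alpha)/(2+\alpha+\rho)}$, where $\alpha$ is the margin exponent and
$\varepsilon^{-\rho}$ is the metric entropy of the survival model. This rate is
minimax optimal, has no logarithmic factor, and equals the rate for uncensored
data. The policy adapts to the margin, to the model and to the quality of
black-box predictions. The two censoring times may depend arbitrarily on each
other and on the covariates.
\end{abstract}

\section{Introduction}

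A treatment is often judged by two event times, such as the times to loss of
vision in the two eyes. An individualized treatment rule (ITR) should then
maximize the joint probability of surviving past horizons $t^*=(t_1^*,t_2^*)$.
\citet{ren} formulated this problem and proposed a softmax neural policy for it.
Their main result, Theorem 5.6, states that the value of the policy is within
$o_p(1)$ of the optimum. It relies on log-normal accelerated failure time (AFT)
margins, a parametric copula, conditionally independent censoring times and
consistent estimators of both censoring distributions. They leave the
nonparametric problem open.

Two obstacles stand in the way of an optimal nonparametric result. First,
weighting methods evaluate a policy through the conditional censoring law, which
cannot be estimated at any rate if its dependence on the covariates is
unrestricted. Second, an optimal $L_2$ bound for the survival function does not
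yield the optimal regret. Under entropy $\varepsilon^{-\rho}$ and margin exponent
$\alpha$, the standard comparison inequality \citep{at} turns the $L_2$ rate
$n^{-1/(2+\rho)}$ into the regret bound
$n^{-(1+\alpha)/(2+\alpha+\rho+\alpha\rho/2)}$. We avoid the censoring law
altogether, and we remove the term $\alpha\rho/2$.

Our contributions are the following.
\begin{itemize}
\item \textbf{Minimax regret under arbitrary censoring.} Given conditionally
independent censoring and positivity, we attain regret
$n^{-(1+\alpha)/(2+\alpha+\rho)}$ for every model of joint survival functions that
are continuous in time and have entropy $\varepsilon^{-\rho}$. The covariate law,
the propensity score and the joint censoring law are otherwise unrestricted. We
prove a matching lower bound.
\item \textbf{No model in time.} If one unknown finite measure dominates the
conditional censoring laws, only the entropy of the functions
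$x\mapsto S_a(t,x)$ at fixed $t$ matters. No copula, density or continuity in
time is needed. For $s$-H\"older dependence on $p$ covariates, the minimax regret
is of exact order $n^{-s(1+\alpha)/\{(2+\alpha)s+p\}}$. We show that domination
cannot be dropped from the general statement.
\item \textbf{Adaptation and predictions.} Both results follow from one oracle
inequality. The policy does not use $\alpha$, and it adapts over a countable list
of models with no logarithmic loss. Accurate black-box predictions improve the
rate, and inaccurate ones leave it unchanged.
\end{itemize}

\section{Related work}

\textbf{Treatment Rules for Censored Outcomes}

For one event time, rules have been learned by inverse weighting, augmentation or
imputation \citep{zhao,jiang,cui,kubota}. \citet{sun} recently bounded the $L_2$
error of a deep learner of survival contrasts by the H\"older regression rate plus
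nuisance terms, one of which is the uniform error of a censoring estimator. For
two event times, the only guarantee known to us is that of \citet{ren}.

Our bounds concern the regret itself and contain no nuisance error.

\medskip\noindent\textbf{Bivariate Survival Estimation}

Without covariates, the joint survival function can be estimated through product
integrals, Volterra equations or modified self-consistency equations
\citep{dabrowska,gill,ertefaie}. Our Lemma \ref{lem:id} is an identity of this
kind; in one dimension it is the self-consistency equation of \citet{efron}.

We turn the identity into tests that are valid for all censoring laws at once, so
they can be pooled over subjects whose censoring laws are unrelated. One version
of our method refits on fresh folds, as in fitted value iteration \citep{munos}.
\citet{maystre} use a related idea in survival analysis.

\medskip\noindent\textbf{Fast Rates and Estimator Selection}

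For uncensored classification, the exponent $(1+\alpha)/(2+\alpha+\rho)$ and the
hypercube behind our first lower bound are due to \citet{at}; see \citet{lecue}
for adaptation. Those procedures evaluate the empirical risk of each rule, which
is unavailable here. Our selection by pairwise tests follows \citet{birge}, and
our use of norming functions follows \citet{gold}. The closest regression result
is that of \citet{amortila}, who control the part of the error exceeding the
uniform approximation error when the response is fully observed.

We obtain such control under unknown bivariate censoring, and at all thresholds
simultaneously. For the latter we use a data-driven form of the telescoping
decomposition of real interpolation theory \citep{bergh}.

\medskip\noindent\textbf{Prediction-Powered Learning}

\citet{ren} bring prediction-powered inference \citep{ppi} into their estimating
equation through a weight chosen by the user. \citet{lizhang} and \citet{zhou}
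study minimax regression assisted by a black box.

Here predictions enter as candidates, and the data decide whether they are used.

\section{Preliminary}

\subsection{Model and assumption}

Let $X\in\cX\subset\mathbb R^p$ have law $P_X$, and let $A\in\{0,\dots,K\}$,
$K\ge1$, be the treatment. The potential event times $T(a)=(T_1(a),T_2(a))$, the
realized times $T$ and the censoring times $C=(C_1,C_2)$ lie in $(0,\infty]^2$. We
observe $n\ge4$ independent copies of $O=(X,A,Y_1,Y_2,\Delta_1,\Delta_2)$, where
$Y_j=T_j\wedge C_j$ and $\Delta_j=1\{T_j\le C_j\}$. Inequalities and minima of
vectors are coordinatewise. Fix $t^*\in(0,\infty)^2$, let
$\cT=[0,t_1^*]\times[0,t_2^*]$, and for $t\in\cT$ put
\begin{gather*}
S_a(t,x)=P(T(a)>t\mid X=x),\qquad S_a^*(x)=S_a(t^*,x),\\
e_a(x)=P(A=a\mid X=x),\qquad G_a(t,x)=P(C\ge t\mid X=x,A=a).
\end{gather*}
Let $\mu_a(\cdot\mid x)$ be the law of $C\wedge t^*$ given $X=x$ and $A=a$. We
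call $S_a$ a \emph{surface} and $S_a(t,\cdot)$ a \emph{slice}. The following
assumption is in force throughout.

\begin{assumption}\label{as:basic}
For every $a$: (i) $T=T(A)$; (ii) $T(a)\perp A\mid X$; (iii) $C\perp T\mid X,A$;
(iv) $e_a(x)S_a(t^*,x)G_a(t^*,x)\ge\delta$ for all $x$, with a known
$\delta\in(0,1)$.
\end{assumption}

Part (iv) bounds from below the chance of receiving treatment $a$ and being seen
to survive past $t^*$. No follow-up beyond $t^*$ is required.

\subsection{Optimal individualized treatment rule}

A policy $d=(d_0,\dots,d_K)$ maps $\cX$ to probability vectors. Its value is
$V(d)=\sum_aE[S_a^*(X)d_a(X)]$, and an optimal policy $\mathcal D_0$ puts all mass
on maximizers of $S_a^*(x)$. With the gaps $\Gamma_a=\max_bS_b^*-S_a^*$, the
regret is
\[
\Reg(d)=V(\mathcal D_0)-V(d)=\sum_a\int\Gamma_a\,d_a\,dP_X .
\]

The regret is sensitive to errors that concentrate near the decision boundary, so
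we measure errors in a mixture of the uniform and $L_2$ norms. For a probability
$\Pi$ on $\cX$, a number $\lambda\ge1$ and a bounded function $h$, let
\[
\|h\|_{(\lambda),\Pi}
=\inf\big\{\max(\|u\|_\infty,\ \lambda\|v\|_{2,\Pi}):h=u+v\big\}.
\]
We omit $\Pi$ when $\Pi=P_X$. This is a seminorm. Under the constraint
$\|u\|_\infty\le\varepsilon$, the smallest possible $|v|$ is
$(|h|-\varepsilon)_+$. Hence $\|h\|_{(\lambda),\Pi}$ is the unique solution
$\varepsilon\ge0$ of
\begin{equation}\label{eq:fix}
\lambda\,\|(|h|-\varepsilon)_+\|_{2,\Pi}=\varepsilon .
\end{equation}
In particular it is monotone in $|h|$. The definition also gives
\[
\tfrac12\|h\|_2\le\|h\|_{(\lambda)}\le\min(\|h\|_\infty,\lambda\|h\|_2),\qquad
\|h\|_{(\lambda)}\le\|h\|_{(2\lambda)}\le2\|h\|_{(\lambda)} .
\]

For $h\ge0$ with $\varepsilon=\|h\|_{(\lambda),\Pi}>0$, put
$\psi=(h-\varepsilon)_+$. The \emph{norming function} of $h$ is
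$\phi=\psi/(\|\psi\|_{1,\Pi}+\|\psi\|_{2,\Pi}/\lambda)$; if $\varepsilon=0$, it is
$\phi=0$. From $\Pi(\psi h)=\|\psi\|_{2,\Pi}^2+\varepsilon\|\psi\|_{1,\Pi}$,
\eqref{eq:fix} and H\"older's inequality, for every bounded $h'$,
\begin{equation}\label{eq:dual}
\phi\ge0,\qquad\|\phi\|_{2,\Pi}\le\lambda,\qquad
\Pi(\phi h)=\|h\|_{(\lambda),\Pi},\qquad
|\Pi(\phi h')|\le\|h'\|_{(\lambda),\Pi}.
\end{equation}

\section{Estimation procedure}

The input is a \emph{dictionary}: a finite list $\cG$ of measurable functions
$f:\cT\times\cX\to[\delta,1]$, with prices $\ell(f)\ge1$ such that
$\sum_fe^{-\ell(f)}\le1$. It may depend on $n$, and its members need not be
survival functions. They may be neural networks, or black-box predictions trained
on independent data, on which we then condition.

Let $N=\lfloor\log_2n\rfloor-1$. Take disjoint folds
$\mathcal O_0,\dots,\mathcal O_N$ of the sample, of sizes
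$m_k=\lfloor2^{-k-1}n\rfloor\ge2^{-k-2}n$. Let
$J=\lfloor\frac12\log_2n\rfloor$ and $\lambda_j=2^j$ for $0\le j\le J$.

\subsection{Estimation of joint survival functions without a censoring model}

For a nonempty $I\subset\{1,2\}$, let $c_I$ be the vector $c$ with the coordinates
outside $I$ set to zero. Sums over $I$ run over these three sets. For $t\in\cT$
and $h:\cT\times\cX\to[\delta,1]$, define the observable quantities
\begin{align*}
R_t&=\prod_{j=1}^2 1\{Y_j>t_j,\text{ or }Y_j=t_j\text{ and }\Delta_j=0\},\\
W_t(h)&=1+\sum_I(-1)^{|I|}\,
\frac{1\{\Delta_j=0\text{ and }Y_j<t_j\text{ for all }j\in I\}}{h(Y_I,X)} .
\end{align*}
Note that $|W_t(h)|\le4/\delta$. For a probability $\mu$ on $\cT$ and a bounded
function $v$ on $\cT$, put
\[
U_\mu v(t)=\sum_I(-1)^{|I|}\int1\{c_j<t_j\ \forall j\in I\}\,v(c_I)\,\mu(dc),
\qquad Q_\mu v(t)=\mu\{c\ge t\}\,v(t)-U_\mu v(t).
\]
Clearly $\|Q_\mu v\|_\infty\le4\|v\|_\infty$.

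\begin{lemma}\label{lem:id}
Condition on $X=x$ and $A=a$, write $\mu=\mu_a(\cdot\mid x)$ and suppress $x$.
Then
\[
ER_t=G_a(t)S_a(t),\qquad EW_t(h)=G_a(t)+U_\mu(S_a/h-1)(t),
\]
and consequently $E\{R_t/h(t)-W_t(h)\}=Q_\mu(S_a/h-1)(t)$.
\end{lemma}

The last residual has mean zero at the truth, whatever the censoring law. At a
wrong candidate, the sign of its mean can depend on that law. The next lemma shows
that a suitable combination of time points removes this dependence.

\begin{lemma}\label{lem:sep}
Let $\kappa=\delta e^{-3/\delta}$. To each continuous $v:\cT\to\mathbb R$ one can
assign a finitely supported signed measure $\pi_v$ on $\cT$, of total variation at
most one, such that
\[
\int Q_\mu v\,d\pi_v\ge\frac\kappa2\|v\|_\infty
\quad\text{for every probability $\mu$ on $\cT$ with }\mu(\{t^*\})\ge\delta .
\]
The map $v\mapsto\pi_v$ is Borel measurable and has countable range.
\end{lemma}

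\noindent\textbf{The selection step.} Fix $\lambda\ge1$ and a fold of size $m$
with empirical measure $\Pm$. Suppose that each pair $f,g\in\cG$ has a discrepancy
$\omega_{fg}:\cX\to[0,1]$ and a statistic $Z_{fg}(O)$ that measures the evidence
for $g$ against $f$. Let $\phi_{fg}$ be the norming function of $\omega_{fg}$ for
$\|\cdot\|_{(\lambda),\Pm}$. With ties broken in a fixed order, select
\begin{equation}\label{eq:sel}
\hat f=\argmin_{f\in\cG}\Big[\mathrm{pen}(f)
+\max_{g\in\cG}\big\{\Pm(\phi_{fg}Z_{fg})-\mathrm{pen}(g)\big\}\Big],
\qquad\mathrm{pen}(f)=\frac{12\lambda}\delta\sqrt{\frac{\ell(f)}m}.
\end{equation}
For each treatment $a$ and each $\lambda=\lambda_j$, we use this step in one of
two ways to obtain an estimator $F_{aj}$ of $S_a^*$.

\medskip\noindent\textbf{Surface version.} Here the members of $\cG$ must be
continuous in $t$. Apply \eqref{eq:sel} on $\mathcal O_1$ with
\begin{equation}\label{eq:surf}
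\omega_{fg}=\sup_{t\in\cT}|f(t,\cdot)-g(t,\cdot)|,\qquad
Z_{fg}=1\{A=a\}\int\Big\{\frac{R_t}{f(t,X)}-W_t(f)\Big\}\pi_v(dt),
\end{equation}
where $v=g(\cdot,X)/f(\cdot,X)-1$. Set $F_{aj}=\hat f(t^*,\cdot)$.

\medskip\noindent\textbf{Slice version.} Start from $h_{N+1}\equiv1$. For
$k=N,\dots,1$ and each $t\in\cT$, apply \eqref{eq:sel} on $\mathcal O_k$ with
\begin{equation}\label{eq:slice}
\begin{split}
\omega_{fg}&=|f(t,\cdot)-g(t,\cdot)|,\\
Z_{fg}&=1\{A=a\}\sign\{g(t,X)-f(t,X)\}\,\{R_t-f(t,X)W_t(h_{k+1})\}.
\end{split}
\end{equation}
Call the result $\hat f_{k,t}$ and put $h_k(t,x)=\hat f_{k,t}(t,x)$, which is
jointly measurable because $\cG$ is finite. Set $F_{aj}=h_1(t^*,\cdot)$. Different
times may select different members, so the members may be functions of $x$ alone.
Only finitely many times have to be computed: $t^*$ in the last round, and the
points $Y_I$ of the next fold in each earlier round.

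\subsection{Optimal decision distribution learning}

The best $\lambda$ depends on the unknown margin, and we have no estimate of the
value with which to choose it. We therefore merge all the estimators. Let
$\clip(y,\tau)=\max\{-\tau,\min(y,\tau)\}$, and let $\mathbb P_{m_0}$ be the
empirical measure of $\mathcal O_0$. Put
\begin{equation}\label{eq:merge}
H_{aj}=F_{aj}-F_{a,j+1},\qquad
\tau_{aj}=\|H_{aj}\|_{(\lambda_j),\mathbb P_{m_0}},\qquad
\hat S_a=F_{aJ}+\sum_{j=0}^{J-1}\clip(H_{aj},\tau_{aj}).
\end{equation}
The learned policy is the softmax
\begin{equation}\label{eq:policy}
\hat d_a(x)=\exp\{n\hat S_a(x)\}\Big/\sum_{b=0}^K\exp\{n\hat S_b(x)\}.
\end{equation}

\begin{remark}[Neural policies]
We have $\clip(y,\tau)=(y+\tau)_+-(y-\tau)_+-\tau$. If $\cG$ consists of ReLU
networks, $\hat d$ is therefore a ReLU network with softmax output, as in
\citet{ren}. The logits have to grow with $n$. If they are bounded by $B$, each
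treatment has probability at least $e^{-2B}/(K+1)$, and the regret stays away from
zero unless all gaps vanish. The bound $B$ in the theorem of \citet{ren} should
thus also be read as diverging.
\end{remark}

\subsection{Algorithm}

\begin{algorithm}[H]
\caption{Bivariate survival ITR without a censoring model}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the data, $t^*$, $\delta$ and the dictionary $(\cG,\ell)$.
\FOR{$a=0,\dots,K$}
\STATE For $j=0,\dots,J$, compute $F_{aj}$ from \eqref{eq:sel} with
$\lambda=\lambda_j$, using \eqref{eq:surf} in the surface version and
\eqref{eq:slice} in the slice version.
\STATE Merge $F_{a0},\dots,F_{aJ}$ into $\hat S_a$ by \eqref{eq:merge}.
\ENDFOR
\STATE \textbf{Return} the policy $\hat d$ of \eqref{eq:policy}.
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties}

We bound first the estimation error and then the regret, and we close with lower
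bounds. All proofs are in the Appendix. We write
$\langle\xi\rangle_q=(E|\xi|^q)^{1/q}$, and $\lesssim$ hides a constant that does
not depend on $n$.

\subsection{Assumptions}

\begin{assumption}[Margin]\label{as:margin}
For some $\alpha\ge0$ and $c_0\ge1$, we have
$P(0<\Gamma_a(X)\le u)\le c_0u^\alpha$ for all $a$ and all $u>0$.
\end{assumption}

\begin{assumption}[Domination; slice version only]\label{as:dom}
There is a measure $\nu$ on $\cT$ with $\nu(\cT)\le L<\infty$ such that
$\mu_a(\cdot\mid x)\le\nu$ for all $a$ and $x$.
\end{assumption}

The algorithm uses none of $\alpha$, $c_0$, $\nu$ and $L$. Assumption
\ref{as:margin} always holds with $\alpha=0$, and it allows treatments to tie with
positive probability. Assumption \ref{as:dom} imposes no smoothness in $x$. It
covers any censoring law that is free of $x$, censoring at finitely many fixed
visit times, a common censoring time $C_1=C_2$ with bounded conditional density,
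and conditionally independent censoring times with bounded hazards.

\subsection{Oracle inequality for the estimator}

The quality of the dictionary is measured by
\[
r_n(\lambda)=
\begin{cases}
\displaystyle\max_a\min_{f\in\cG}
\Big\{\big\|\sup_{t}|f(t,\cdot)-S_a(t,\cdot)|\big\|_{(\lambda)}
+\lambda\sqrt{\ell(f)/n}\Big\}&\text{(surface version)},\\[2ex]
\displaystyle\max_a\sup_{t}\min_{f\in\cG}
\Big\{\|f(t,\cdot)-S_a(t,\cdot)\|_{(\lambda)}
+\lambda\sqrt{\ell(f)/n}\Big\}&\text{(slice version)},
\end{cases}
\]
and by $\bar r_n(\lambda)=\sum_{j=0}^J\min(1,\lambda/\lambda_j)\,r_n(\lambda_j)$.

\begin{theorem}[Estimation error]\label{thm:est}
Use the surface version, or use the slice version under Assumption \ref{as:dom}.
For all $a$, all $0\le j\le J$ and all $q\ge1$,
\begin{align}
\big\langle\|F_{aj}-S_a^*\|_{(\lambda_j)}\big\rangle_q
&\lesssim r_n(\lambda_j)+\lambda_j\sqrt{q/n},\label{eq:est1}\\
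\big\langle\|\hat S_a-S_a^*\|_{(\lambda_j)}\big\rangle_q
&\lesssim\sqrt q\;\bar r_n(\lambda_j).\label{eq:est2}
\end{align}
The constants depend only on $\delta$ and, in the slice version, on $L$.
\end{theorem}

\subsection{Regret of the learned policy}

\begin{theorem}[Regret]\label{thm:reg}
In the setting of Theorem \ref{thm:est}, under Assumption \ref{as:margin},
\[
E\,\Reg(\hat d)\lesssim\min_{0\le j\le J}\bigg\{\bar r_n(\lambda_j)^{1+\alpha}
+\Big(\frac{\bar r_n(\lambda_j)}{\lambda_j}\Big)^{\frac{2(1+\alpha)}{2+\alpha}}
\bigg\}.
\]
The constant depends only on $\delta,K,\alpha,c_0$ and, in the slice version,
on $L$.
\end{theorem}

To obtain rates, let $\cF_1,\cF_2,\dots$ be classes of $[\delta,1]$-valued
functions. In the surface version they are functions of $(t,x)$, continuous in
$t$. In the slice version they are functions of $x$. Suppose that, for each
$k\ge1$, the class $\cF_i$ has a $2^{-k}$-net $\mathcal N_{ik}\subset\cF_i$ in the
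uniform norm with
\begin{equation}\label{eq:ent}
\log|\mathcal N_{ik}|\le B_i2^{k\rho_i},\qquad\rho_i>0 .
\end{equation}
Put into the dictionary the members of $\mathcal N_{ik}$ for $i,k\le n$, at price
$\log|\mathcal N_{ik}|+i+k$. They contribute less than $1/2$ to
$\sum_fe^{-\ell(f)}$, which leaves room for any other candidates.

\begin{corollary}[Rates and adaptation]\label{cor:rate}
Assume the conditions of Theorem \ref{thm:reg}.
\begin{enumerate}
\item[(i)] Let the dictionary contain the nets above. Suppose that some $\cF_i$
contains every surface $S_a$ (surface version) or every slice $S_a(t,\cdot)$
(slice version). Then, uniformly over all such laws,
\[
E\,\Reg(\hat d)\lesssim n^{-\frac{1+\alpha}{2+\alpha+\rho_i}} .
\]
\item[(ii)] Suppose that for each $a$ the dictionary contains a prediction $f_a$,
of price at most $\ell_0$, with $\|f_a-S_a\|_\infty\le\varepsilon_0$. Then
\[
E\,\Reg(\hat d)\lesssim(\log n)^{1+\alpha}
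\big\{\varepsilon_0^{1+\alpha}+(\ell_0/n)^{\frac{1+\alpha}{2+\alpha}}\big\}.
\]
\item[(iii)] Let $\cX$ be compact. Enumerate the ReLU networks in $(t,x)$ with
rational weights, truncated to $[\delta,1]$, and let the dictionary contain the
first $n$ of them at prices not depending on $n$. In the surface version,
$E\,\Reg(\hat d)\to0$ whenever each $S_a(t,x)$ is continuous in $t$.
\end{enumerate}
\end{corollary}

One dictionary can serve all three parts, so a poor prediction never spoils the
rate in (i). Part (iii) gives value consistency without an AFT model, a copula
model or a censoring estimator. It covers the randomized trial of \citet{ren}.
There the surfaces are continuous and positive on a compact set, and $G_a$ is a
product of two factors bounded away from zero, so Assumption \ref{as:basic} holds
for some $\delta$.

\begin{remark}[Examples]
A bounded set of $s$-H\"older functions on $[0,1]^p$ satisfies \eqref{eq:ent} with
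$\rho=p/s$ \citep{kt}. Next, consider compositions of a fixed number of maps
between cubes, as in \citet{sh}, where each coordinate of the $l$th map is
$s_l$-H\"older, $s_l\ge1$, in at most $p_l$ variables. Covering each coordinate
separately gives $\rho=\max_lp_l/s_l$, whatever the ambient dimension. Translating
a class by a black-box prediction does not change its entropy, so it is enough
that the error of the prediction be simple. Finally, for continuous functions on a
compact domain, each member of $\mathcal N_{ik}$ can be replaced by a truncated
ReLU network within $2^{-k}$ of it, at the same price. The rate in (i) is then
attained by a neural policy.
\end{remark}

Corollary \ref{cor:rate} holds for every covariate law. For a regular design, the
case $\lambda=1$ of the procedure yields faster rates.

\begin{corollary}[Regular designs]\label{cor:regular}
Let Assumption \ref{as:margin} hold, and let $B\ge1$ be a constant.
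\begin{enumerate}
\item[(i)] Suppose each $S_a$ belongs to a known family $\{f_\eta\}$ of
$[\delta,1]$-valued functions, continuous in $t$ and indexed by a bounded
Euclidean set, such that
\[
\|f_\eta-f_{\eta'}\|_\infty\le B\|\eta-\eta'\|,\qquad
\big\|\sup_t|f_\eta(t,\cdot)-f_{\eta'}(t,\cdot)|\big\|_2\ge\|\eta-\eta'\|/B .
\]
Then some policy has expected regret $\lesssim(\log n/n)^{(1+\alpha)/2}$.
\item[(ii)] Suppose that Assumption \ref{as:dom} holds, that $X$ has a density
between $1/B$ and $B$ on $\cX=[0,1]^p$, and that all slices lie in a known
$s$-H\"older ball. Then some policy has expected regret
$\lesssim(\log n/n)^{s(1+\alpha)/(2s+p)}$.
\end{enumerate}
Neither policy uses the censoring law or an estimate of it.
\end{corollary}

Up to the logarithm, (ii) is the rate of \citet{at} for uncensored classification
under their strong density assumption.

\subsection{Lower bounds}

Call a class $\mathcal H$ of functions $\cX\to[-1,1]$ \emph{$\rho$-rich} if it
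contains $0$ and the following holds for some $c_1>0$ and all small $\varepsilon$.
There are distinct points $x_0,\dots,x_D$, with $D\ge c_1\varepsilon^{-\rho}$, at
which $\mathcal H$ attains every vector $(0,\pm\varepsilon,\dots,\pm\varepsilon)$.
Let $\mathcal P(\mathcal H,\alpha)$ consist of the laws with $A$ uniform and
independent of everything else, no censoring, Assumption \ref{as:margin} with
$c_0=1$, and
\[
\log T_1(a)=\log t_1^*+\theta_a(X)+\zeta_1,\qquad
\log T_2(a)=\log t_2^*+\zeta_2,\qquad\theta_a\in\mathcal H .
\]
Here $\zeta_1,\zeta_2$ are independent standard normal variables, independent
of $X$.

\begin{theorem}[Optimality]\label{thm:low}
In both parts the infimum is over all policies learned from $n$ observations.
\begin{enumerate}
\item[(i)] If $\mathcal H$ is $\rho$-rich, there is $c>0$ such that, for all
large $n$,
\[
\inf_{\tilde d}\sup_{\mathcal P(\mathcal H,\alpha)}E\,\Reg(\tilde d)
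\ge c\,n^{-\frac{1+\alpha}{2+\alpha+\rho}} .
\]
\item[(ii)] Let $K=1$ and $\delta=1/6$. For each $n$ there are a class $\cF$ of at
most $20n^2+2$ functions and a family $\mathcal P$ of laws satisfying Assumption
\ref{as:basic}, with all slices in $\cF$ and $|S_1^*-S_0^*|\equiv1/12$, such that
$\inf_{\tilde d}\sup_{\mathcal P}E\,\Reg(\tilde d)\ge1/32$.
\end{enumerate}
\end{theorem}

The laws in (i) satisfy Assumption \ref{as:basic} with $\delta=1/\{13(K+1)\}$ and
Assumption \ref{as:dom} with $L=1$. Their surfaces are
\[
\Phi\{\theta_a(x)-\log(t_1/t_1^*)\}\,\Phi\{-\log(t_2/t_2^*)\},
\]
where $\Phi$ is the standard normal distribution function. If $\mathcal H$ also
has entropy $O(\varepsilon^{-\rho})$, so do these surfaces and their slices,
because the two time coordinates add only $O(\log(1/\varepsilon))$. Both rates in
Corollary \ref{cor:rate}(i) are therefore minimax.

In particular, disjoint smooth bumps of height $\varepsilon$ and width of order
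$\varepsilon^{1/s}$ show that every $s$-H\"older ball of radius at most one is
$(p/s)$-rich. If its radius is small, the chain rule puts all slices in the
$s$-H\"older ball of radius two. So consider all laws with slices in that ball
which satisfy Assumptions \ref{as:basic}, \ref{as:margin} and \ref{as:dom}, where
$\delta\le1/\{13(K+1)\}$ and $L\ge1$. Over these laws,
\[
\inf_{\tilde d}\ \sup\ E\,\Reg(\tilde d)\asymp
n^{-\frac{s(1+\alpha)}{(2+\alpha)s+p}}
\qquad\text{for all }s>0\text{ and }\alpha\ge0 .
\]

In part (ii), the dictionary $\cF$ gives $r_n(\lambda)\lesssim\lambda\sqrt{\log n/n}$
in the slice version, and yet no policy is uniformly consistent. Without Assumption
\ref{as:dom}, the slice bound of Theorem \ref{thm:reg} thus fails for every method.

\section{Conclusion and limitations}

\textbf{Conclusion} Unknown bivariate censoring does not change the minimax order
of regret in the models considered here. A softmax policy attains this order
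without estimating the censoring law or the propensity score, and it adapts to the
margin, the model and the accuracy of external predictions.

\medskip\noindent\textbf{Limitations} The results are statistical, and we report
no experiments. The search in \eqref{eq:sel} is over all pairs in a dictionary
that may be exponentially large, and we prove nothing about gradient training. A
lower bound $\delta$ must be known, and our constants grow exponentially in
$1/\delta$ or in $L$ times a power of $1/\delta$. We do not claim that the
logarithms in Corollaries \ref{cor:rate}(ii) and \ref{cor:regular} are necessary.

\appendix
\section{Appendix}

For $t\in\cT$ write $|t|=t_1+t_2$. For a finite measure $\mu$ on $\cT$, let
$\tilde\mu$ be the sum of its images under the three maps $c\mapsto c_I$, and put
\[
\mathcal K_\mu v(t)=\int1\{|u|<|t|\}\,v(u)\,\tilde\mu(du).
\]
We use two facts:
\begin{equation}\label{eq:volt}
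|U_\mu v|\le\mathcal K_\mu|v|,\qquad
\mathcal K_\mu^{\,i}1\le\{3\mu(\cT)\}^i/i!\quad(i\ge0).
\end{equation}
The first holds because $c_j<t_j$ for all $j\in I$ implies $|c_I|<|t|$. The second
holds because the $i!$ strict orderings of $|u^{(1)}|,\dots,|u^{(i)}|$ are disjoint
sets of equal $\tilde\mu^{\otimes i}$-measure. Atoms are allowed.

\subsection{Proofs of Lemmas \ref{lem:id} and \ref{lem:sep}}

\begin{proof}[Proof of Lemma \ref{lem:id}]
We have $R_t=1\{T>t,\ C\ge t\}$, so Assumption \ref{as:basic} gives the first
identity. Since $T>0$, the term of $W_t(h)$ indexed by $I$ equals
\[
(-1)^{|I|}\,1\{C_j<t_j\ \forall j\in I\}\,1\{T>C_I\}/h(C_I).
\]
Taking the expectation over $T$ first gives $EW_t(h)=1+U_\mu(S_a/h)(t)$. By
inclusion--exclusion, $G_a(t)=1+U_\mu1(t)$. This proves the second identity, and
the third follows by subtraction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
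Let $\mathcal M$ be the convex set of probabilities on $\cT$ with
$\mu(\{t^*\})\ge\delta$. For $k\ge1$, let $\cT_k$ be the grid of points
$(i_1t_1^*/k,\,i_2t_2^*/k)$ with $0\le i_1,i_2\le k$. Let $\lfloor c\rfloor$ be the
largest grid point that is at most $c$. Take a nonzero rational-valued function $w$
on $\cT_k$, and extend it by $w(t)=w(\lfloor t\rfloor)$.

For $t\in\cT_k$, the conditions $c_j<t_j$ and $\lfloor c\rfloor_j<t_j$ are
equivalent. Hence $Q_\mu w=Q_{\mu'}w$ on $\cT_k$, where $\mu'\in\mathcal M$ is the
image of $\mu\in\mathcal M$ under rounding. Let $y=\max_{\cT_k}|Q_\mu w|$. Since
$\mu'\{c\ge t\}\ge\delta$, \eqref{eq:volt} gives
\[
|w|\le\delta^{-1}y+\delta^{-1}\mathcal K_{\mu'}|w|\quad\text{on }\cT_k .
\]
The measure $\tilde\mu'$ is carried by $\cT_k$, so we may iterate this inequality.
By \eqref{eq:volt} we obtain $\|w\|_\infty\le\delta^{-1}e^{3/\delta}y=y/\kappa$.

The map $\mu\mapsto Q_\mu w$ is linear. Therefore
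$\{(Q_\mu w(t))_{t\in\cT_k}:\mu\in\mathcal M\}$ is a convex subset of a
finite-dimensional space, and it misses the open $\ell_\infty$ ball of radius
$\kappa\|w\|_\infty$ about zero. A separating hyperplane gives a vector $\pi$ of
$\ell_1$ norm one such that $\int Q_\mu w\,d\pi\ge\kappa\|w\|_\infty$ for all
$\mu\in\mathcal M$.

Enumerate the countably many pairs $(k,w)$, and fix one such $\pi$ for each. For a
continuous $v\ne0$, let $\pi_v$ be the vector of the first pair with
$\|v-w\|_\infty\le\kappa\|v\|_\infty/10$. Such a pair exists by uniform continuity,
and this choice is Borel in $v$. Since $\kappa\le1$,
\[
\int Q_\mu v\,d\pi_v\ge\kappa\|w\|_\infty-4\|v-w\|_\infty
\ge\kappa\|v\|_\infty\Big(1-\frac1{10}-\frac4{10}\Big).
\]
Finally, set $\pi_0=0$.
\end{proof}

\subsection{The selection step}

\begin{lemma}\label{lem:conc}
Let $|h|\le1$ be a fixed function and $\xi>0$. Each of the following holds with
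probability at least $1-2e^{-\xi}$:
\[
\text{(a) }\ \big|\|h\|_{2,\Pm}-\|h\|_2\big|\le2\sqrt{\xi/m},\qquad
\text{(b) }\ \big|\|h\|_{(\lambda),\Pm}-\|h\|_{(\lambda)}\big|
\le2\lambda\sqrt{\xi/m}.
\]
\end{lemma}

\begin{proof}
Let $z=\sqrt{\xi/m}$, and let $y$ be the left side of (a). Bernstein's inequality
gives $|\Pm h^2-P_Xh^2|\le\sqrt2z\|h\|_2+z^2$ with the stated probability. If $y>0$,
divide by $\|h\|_{2,\Pm}+\|h\|_2\ge\max(y,\|h\|_2)$. This yields
$y\le\sqrt2z+z^2/y$, and so $y\le2z$.

For (b), let $\varepsilon=\|h\|_{(\lambda)}$, $\varepsilon'=\|h\|_{(\lambda),\Pm}$
and $v=(|h|-\varepsilon)_+$, so that $\varepsilon=\lambda\|v\|_2$. By
\eqref{eq:fix}, $\varepsilon'\ge\varepsilon$ implies
$\varepsilon'\le\lambda\|v\|_{2,\Pm}$, and $\varepsilon'\le\varepsilon$ implies
$\varepsilon'\ge\lambda\|v\|_{2,\Pm}$. In both cases
$|\varepsilon'-\varepsilon|\le\lambda\,|\|v\|_{2,\Pm}-\|v\|_2|$. Now apply (a)
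to $v$.
\end{proof}

\begin{lemma}\label{lem:sel}
Suppose that $|Z_{fg}|\le5/\delta$. Suppose also that, for some $\gamma\in(0,1]$
and functions $b_f:\cX\to[0,B]$,
\begin{equation}\label{eq:test}
\gamma\,\omega_{fg}(X)-b_g(X)\le E[Z_{fg}\mid X]\le b_f(X)
\qquad\text{for all }f,g\in\cG .
\end{equation}
Then the choice \eqref{eq:sel} satisfies, for all $g\in\cG$ and $q\ge1$,
\[
\big\langle\|\omega_{\hat fg}\|_{(\lambda)}\big\rangle_q
\lesssim\|b_g\|_{(\lambda)}+\lambda\sqrt{\{\ell(g)+q\}/m},
\]
with a constant that depends only on $\gamma$, $\delta$ and $B$.
\end{lemma}

\begin{proof}
Fix $g$ and $\xi>0$. Write $M=5/\delta$, $z_f=\lambda\sqrt{\ell(f)/m}$ and
$z=\lambda\sqrt{\xi/m}$. Note that $\mathrm{pen}(f)\ge(2M+2)z_f$. Given the
covariates, each $\phi_{ff'}$ is fixed and $\Pm\phi_{ff'}^2\le\lambda^2$. Apply
Hoeffding's inequality conditionally, at level $\ell(f)+\ell(f')+\xi$. Apply Lemma
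\ref{lem:conc}(b) to $\omega_{fg}$ at level $\ell(f)+\xi$, and to $b_g/B$ at level
$\xi$. By a union bound, with probability at least $1-6e^{-\xi}$ we have, for all
$f,f'$,
\begin{gather*}
\big|\Pm\{\phi_{ff'}(Z_{ff'}-E[Z_{ff'}\mid X])\}\big|\le2M(z_f+z_{f'}+z),\\
\|\omega_{fg}\|_{(\lambda),\Pm}\ge\|\omega_{fg}\|_{(\lambda)}-2(z_f+z),\qquad
\|b_g\|_{(\lambda),\Pm}\le\|b_g\|_{(\lambda)}+2Bz .
\end{gather*}
Let $\mathrm{crit}(f)$ be the bracket in \eqref{eq:sel}. On this event,
\eqref{eq:dual} and the upper bound in \eqref{eq:test} give
\[
\mathrm{crit}(g)\le\mathrm{pen}(g)+\|b_g\|_{(\lambda),\Pm}+2M(z_g+z).
\]
For any $f$, keep only the competitor $g$ in the maximum. Then \eqref{eq:dual} and
the lower bound in \eqref{eq:test} give
\begin{align*}
\mathrm{crit}(f)
&\ge\mathrm{pen}(f)+\gamma\|\omega_{fg}\|_{(\lambda),\Pm}
-\|b_g\|_{(\lambda),\Pm}-2M(z_f+z_g+z)-\mathrm{pen}(g)\\
&\ge\gamma\|\omega_{fg}\|_{(\lambda)}-\|b_g\|_{(\lambda),\Pm}
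-2Mz_g-(2M+2)z-\mathrm{pen}(g).
\end{align*}
Since $\mathrm{crit}(\hat f)\le\mathrm{crit}(g)$, we conclude that
\[
\gamma\|\omega_{\hat fg}\|_{(\lambda)}
\le2\|b_g\|_{(\lambda)}+4Mz_g+2\,\mathrm{pen}(g)+(4M+2+4B)z .
\]
For every $\xi>0$ this fails with probability at most $6e^{-\xi}$. Integrating the
tail proves the claim.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:est} and \ref{thm:reg}}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Fix $a$ and drop it from the notation. In Steps 1 and 2, let $\lambda=\lambda_j$
and $\varrho=r_n(\lambda)+\lambda\sqrt{q/n}$. Both \eqref{eq:surf} and
\eqref{eq:slice} satisfy $|Z_{fg}|\le5/\delta$.

\emph{Step 1: the surface version.} Let $\mu=\mu_a(\cdot\mid X)$, so that
$\mu(\{t^*\})=G(t^*,X)\ge\delta$. By Lemma \ref{lem:id},
\[
E[Z_{fg}\mid X]=e(X)\int Q_\mu(S/f-1)\,d\pi_v .
\]
This is at most $b_f(X)$, where $b_f=(4/\delta)\sup_t|f(t,\cdot)-S(t,\cdot)|$.
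Moreover, $S/f-1=v+(S-g)/f$ and $\|v\|_\infty\ge\omega_{fg}(X)$. Lemma
\ref{lem:sep} therefore gives
\[
E[Z_{fg}\mid X]\ge(\delta\kappa/2)\,\omega_{fg}(X)-b_g(X).
\]
Apply Lemma \ref{lem:sel} with the $g$ that attains the minimum in $r_n(\lambda)$
for this treatment. By the triangle inequality,
\begin{equation}\label{eq:whole}
\Big\langle\big\|\sup_t|\hat f(t,\cdot)-S(t,\cdot)|\big\|_{(\lambda)}\Big\rangle_q
\lesssim\varrho ,
\end{equation}
which implies \eqref{eq:est1}.

\emph{Step 2: the slice version.} Fix $k$ and $t$, and condition on the folds
$\mathcal O_{k+1},\dots,\mathcal O_N$. They determine $h=h_{k+1}$. By Lemma
\ref{lem:id}, with all functions evaluated at $(t,X)$,
\[
E[Z_{fg}\mid X]=\sign(g-f)\;e\,\{G\,(S-f)-f\,U_\mu(S/h-1)\}.
\]
By \eqref{eq:volt} and Assumption \ref{as:dom},
\[
|e\,f\,U_\mu(S/h-1)|\le\beta(X)
:=\delta^{-1}\int1\{|u|<|t|\}\,|h(u,X)-S(u,X)|\,\tilde\nu(du)\le3L/\delta .
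\]
We have $\delta\le eG\le1$ and $S-f=(g-f)+(S-g)$. So \eqref{eq:test} holds with
$\gamma=\delta$ and $b_f=|f(t,\cdot)-S(t,\cdot)|+\beta$. Integrating $\beta$
against its norming function, and using Fubini's theorem and \eqref{eq:dual},
gives
\[
\|\beta\|_{(\lambda)}\le\delta^{-1}\int1\{|u|<|t|\}\,
\|h(u,\cdot)-S(u,\cdot)\|_{(\lambda)}\,\tilde\nu(du).
\]
Put $\mathcal E_k(t)=\langle\|h_k(t,\cdot)-S(t,\cdot)\|_{(\lambda)}\rangle_q$. Apply
Lemma \ref{lem:sel} conditionally, with the best $g$ for this $t$. Then remove the
conditioning and use Minkowski's integral inequality. As $m_k\ge2^{-k-2}n$, there
is a constant $B_0=B_0(\delta,L)\ge2$ such that
\[
\mathcal E_k\le B_02^{k/2}\varrho+B_0\,\mathcal K_\nu\mathcal E_{k+1}
\qquad(1\le k\le N).
\]
Also $\mathcal E_{N+1}\le1\le B_02^{(N+1)/2}\varrho$, because $2^{N+2}>n$ and
$\varrho\ge n^{-1/2}$. Unrolling the recursion and using \eqref{eq:volt},
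\[
\mathcal E_1(t^*)\le B_0\varrho\sum_{i=0}^N2^{(i+1)/2}\frac{(3LB_0)^i}{i!}
\le\sqrt2B_0\,e^{3\sqrt2LB_0}\varrho .
\]
This is \eqref{eq:est1}.

\emph{Step 3: merging.} Condition on all folds except $\mathcal O_0$, and fix
$j<J$ and $\xi>0$. Put
\[
\varepsilon=\|H_j\|_{(\lambda_j)},\qquad z=2\lambda_j\sqrt{\xi/m_0},\qquad
\Psi(\tau)=\lambda_j\|(|H_j|-\tau)_+\|_2 .
\]
Let $\hat\Psi$ be the version of $\Psi$ computed under $\mathbb P_{m_0}$. Both
functions are continuous and nonincreasing, with $\Psi(\varepsilon)=\varepsilon$
and $\hat\Psi(\tau_j)=\tau_j$. We claim that
\[
\Theta_j:=\max\{\tau_j,\Psi(\tau_j)\}\le\varepsilon+z
\]
with probability at least $1-4e^{-\xi}$. The bound on $\tau_j$ is Lemma
\ref{lem:conc}(b). The bound on $\Psi(\tau_j)$ is trivial if
$\Psi(0)\le\varepsilon+z$. Otherwise, choose $\tau^\circ\in(0,\varepsilon)$ with
$\Psi(\tau^\circ)=\varepsilon+z$. This point does not depend on $\mathcal O_0$. By
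Lemma \ref{lem:conc}(a), $\hat\Psi(\tau^\circ)\ge\varepsilon>\tau^\circ$ with
probability at least $1-2e^{-\xi}$. In that case $\tau_j>\tau^\circ$, so
$\Psi(\tau_j)\le\varepsilon+z$. The claim follows.

Next,
\[
\varepsilon\le\|F_j-S^*\|_{(\lambda_j)}+\|F_{j+1}-S^*\|_{(\lambda_{j+1})},\qquad
r_n(2\lambda)\le2r_n(\lambda),\qquad r_n(\lambda)\ge\lambda/\sqrt n .
\]
The claim and \eqref{eq:est1} therefore give
$\langle\Theta_j\rangle_q\lesssim\sqrt q\,r_n(\lambda_j)$. For $0\le k\le J$,
telescoping in \eqref{eq:merge} shows that
\[
\hat S-F_k=\sum_{j<k}\clip(H_j,\tau_j)
-\sum_{k\le j<J}\{H_j-\clip(H_j,\tau_j)\}.
\]
The $j$th term of the first sum has uniform norm at most $\Theta_j$. The $j$th term
of the second has $L_2$ norm at most $\Theta_j/\lambda_j$. Hence
\[
\|\hat S-F_k\|_{(\lambda_k)}\le\sum_{j<J}\min(1,\lambda_k/\lambda_j)\,\Theta_j .
\]
Together with \eqref{eq:est1}, this proves \eqref{eq:est2}.
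\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Let $w=\max_a|\hat S_a-S_a^*|$. A treatment with
$\hat S_a<\max_b\hat S_b-n^{-1/2}$ has $\hat d_a\le e^{-\sqrt n}$. Every other
treatment has $\Gamma_a\le2w+n^{-1/2}$. Thus
\begin{equation}\label{eq:basic}
\Reg(\hat d)\le Ke^{-\sqrt n}
+\sum_a\int\Gamma_a\,1\{\Gamma_a\le2w+n^{-1/2}\}\,dP_X .
\end{equation}
Fix $\lambda=\lambda_j$. Put $\varepsilon=2\|w\|_{(\lambda)}+n^{-1/2}$ and
$v=2(w-\|w\|_{(\lambda)})_+$. Then $2w+n^{-1/2}\le\varepsilon+v$, and
$\|v\|_2\le\varepsilon/\lambda$ by \eqref{eq:fix}.

Let $u\ge2\varepsilon$. If $u<\Gamma_a\le\varepsilon+v$, then $v\ge\Gamma_a/2$, so
$\Gamma_a\le\Gamma_a^2/u\le4v^2/u$. By Assumption \ref{as:margin}, each integral in
\eqref{eq:basic} is therefore at most
$c_0u^{1+\alpha}+4\varepsilon^2/(\lambda^2u)$. The choice
$u=2\varepsilon+(\varepsilon/\lambda)^{2/(2+\alpha)}$ gives
\[
\Reg(\hat d)\lesssim e^{-\sqrt n}+\varepsilon^{1+\alpha}
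+(\varepsilon/\lambda)^{2(1+\alpha)/(2+\alpha)} .
\]
Take expectations and apply \eqref{eq:est2} with $q=2+\alpha$. The term
$e^{-\sqrt n}\lesssim1/n$ is absorbed, because
$\bar r_n(\lambda)/\lambda\ge n^{-1/2}$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:rate} and \ref{cor:regular}}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
(i) Write $\rho=\rho_i$. Since the regret is at most one, we may assume $n\ge i$.
For $1\le\lambda\le\sqrt n$, let $\varepsilon=(\lambda^2/n)^{1/(2+\rho)}$, and
choose $1\le k\le n$ with $\varepsilon/2\le2^{-k}\le\varepsilon$. The members of
$\mathcal N_{ik}$ have price $\lesssim\varepsilon^{-\rho}$. Hence
\[
r_n(\lambda)\lesssim\varepsilon+\lambda\varepsilon^{-\rho/2}n^{-1/2}
=2(\lambda^2/n)^{1/(2+\rho)} .
\]
The exponent $2/(2+\rho)$ of $\lambda$ lies in $(0,1)$. The sums over
$\lambda_j\le\lambda$ and over $\lambda_j>\lambda$ in $\bar r_n(\lambda)$ are thus
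both bounded by geometric series, and
$\bar r_n(\lambda)\lesssim(\lambda^2/n)^{1/(2+\rho)}$.

Now let $\varepsilon_n=n^{-1/(2+\alpha+\rho)}$. Since
$1\le\varepsilon_n^{-\alpha/2}\le\sqrt n$, some $\lambda_j$ lies in
$[\varepsilon_n^{-\alpha/2}/2,\varepsilon_n^{-\alpha/2}]$. For this $j$ we have
$\bar r_n(\lambda_j)\lesssim\varepsilon_n$ and
$\bar r_n(\lambda_j)/\lambda_j\lesssim\varepsilon_n^{(2+\alpha)/2}$. Both terms in
Theorem \ref{thm:reg} are then $\lesssim\varepsilon_n^{1+\alpha}$.

(ii) We have $r_n(\lambda)\le\varepsilon_0+\lambda\sqrt{\ell_0/n}$, and so
$\bar r_n(\lambda)\le(J+1)(\varepsilon_0+\lambda\sqrt{\ell_0/n})$. Let
$\varepsilon=\max\{\varepsilon_0,(\ell_0/n)^{1/(2+\alpha)}\}$, which we may assume
is at most one. Take
$\lambda_j\in[\varepsilon^{-\alpha/2}/2,\varepsilon^{-\alpha/2}]$. Then
$\bar r_n(\lambda_j)\lesssim\varepsilon\log n$, and Theorem \ref{thm:reg} gives the
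claim.

(iii) The map $x\mapsto S_a(\cdot,x)$ is bounded and measurable, with values in the
separable space of continuous functions on $\cT$. It can therefore be approximated
in $L_2(P_X)$ by continuous maps. These can be approximated uniformly by networks
with rational weights, and truncation to $[\delta,1]$ does not increase the error.
Hence
\[
y_n:=\max_a\min_{f\in\cG}\Big\{\big\|\sup_t|f(t,\cdot)-S_a(t,\cdot)|\big\|_2
+\sqrt{\ell(f)/n}\Big\}\to0 .
\]
Now $r_n(\lambda_j)\le\lambda_jy_n$. Also $r_n(\lambda_j)\le1+\sqrt{\ell(f_1)}$,
where $f_1$ is the first network. By dominated convergence,
\[
\bar r_n(1)\le\sum_{j\ge0}\min\big\{y_n,\ 2^{-j}(1+\sqrt{\ell(f_1)})\big\}\to0 .
\]
Apply Theorem \ref{thm:reg} with $\alpha=0$ and $j=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
Inequality \eqref{eq:basic} holds for any estimators inserted in
\eqref{eq:policy}. With Assumption \ref{as:margin}, it bounds the regret by a
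multiple of $(\|w\|_\infty+n^{-1/2})^{1+\alpha}$. It remains to bound the uniform
error.

(i) Use the surface version with $\lambda=1$. Take as dictionary a $1/n$-net of the
parameter set, at a common price of order $\log n$. By \eqref{eq:whole} and the two
assumed inequalities,
$\langle\|F_{a0}-S_a^*\|_\infty\rangle_{1+\alpha}\lesssim\sqrt{\log n/n}$.

(ii) We may take $n$ large. Divide $[0,1]^p$ into cubes of side
$b=1/\lceil(n/\log n)^{1/(2s+p)}\rceil$. By Chernoff's bound, every cube contains at
least $nb^p/(2B)$ observations, except with probability at most
$b^{-p}e^{-nb^p/(8B)}$. This probability is smaller than any power of $1/n$.
Outside this event, condition on which cube each observation falls in. The
observations in a cube are then a sample from a law that satisfies Assumptions
\ref{as:basic} and \ref{as:dom}.

In each cube, run the slice version with $\lambda=1$ and with $\delta/2$ in place
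of $\delta$. Take as dictionary a uniform $1/n$-net of the polynomials of degree
less than $s$ that map the cube into $[\delta/2,1]$, at a common price of order
$\log n$. Each slice is within $O(b^s)$ of such a polynomial, namely its Taylor
polynomial minus the bound on the remainder. By \eqref{eq:est1} with $q=\log n$, the
$L_2$ error under the conditional law of $X$ in the cube has
$\langle\cdot\rangle_q$-norm
\[
\lesssim b^s+\sqrt{\log n/(nb^p)}\lesssim b^s .
\]
On polynomials of bounded degree, this $L_2$ norm is equivalent to the uniform norm
on the cube, with constants free of $b$. So the uniform error on the cube obeys the
same bound. Taking the maximum over cubes and treatments costs a factor
$\{(K+1)b^{-p}\}^{1/q}=O(1)$. Since $q\ge1+\alpha$ for large $n$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

\begin{proof}
(i) Let $\varepsilon=(c_1/n)^{1/(2+\alpha+\rho)}$. For large $n$ we have
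$\varepsilon\le1$, and richness supplies points $x_0,\dots,x_D$. Put
$\gamma=\{\Phi(\varepsilon)-1/2\}/2\in[\varepsilon/6,\varepsilon]$ and
$w=\gamma^\alpha/2$. Let $P_X$ give mass $w/D$ to each of $x_1,\dots,x_D$, and mass
$1-w$ to $x_0$. For $\sigma\in\{-1,1\}^D$, take $\theta_a=0$ for $a\ne1$, and take
$\theta_1\in\mathcal H$ with $\theta_1(x_0)=0$ and
$\theta_1(x_i)=\sigma_i\varepsilon$.

Then $S_1^*(x_i)=1/4+\sigma_i\gamma$ for $i\ge1$, and every other value of $S_a^*$
on the support equals $1/4$. The margin condition holds, because
$P(0<\Gamma_a(X)\le u)\le w1\{u\ge\gamma\}\le u^\alpha$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback--Leibler divergence
between the laws of the samples is
\[
\frac{nw}{D(K+1)}\cdot2\varepsilon^2
\le\frac{n\varepsilon^{2+\alpha+\rho}}{2c_1}=\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The point
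$x_i$ contributes $(\gamma w/D)\{1-\tilde d_1(x_i)\}$ to the regret if $\sigma_i=1$,
and $(\gamma w/D)\,\tilde d_1(x_i)$ if $\sigma_i=-1$. Its expected contribution,
averaged over $\sigma$, is thus at least $\gamma w/(4D)$. Summing over $i$ gives the
lower bound $\gamma^{1+\alpha}/8\ge(\varepsilon/6)^{1+\alpha}/8$.

(ii) Let $D=10n^2$. Let $X$ be uniform on $\{1,\dots,D\}$, and let $A$ be an
independent fair coin. Set $T_2(a)=2t_2^*$ and $C_2=\infty$. Under treatment $0$
there is no censoring, and $T_1(0)$ equals $t_1^*/2$ with probability $5/12$ and
$2t_1^*$ otherwise.

Choose points $z_{i,u}\in(0,t_1^*)$, for $1\le i\le D$ and $0\le u\le D+1$, that
increase strictly in the lexicographic order of $(i,u)$. The laws in $\mathcal P$
are indexed by $\sigma=\pm1$ and $(u_1,\dots,u_D)\in\{1,\dots,D\}^D$. Given $X=i$
and $A=1$, the times $T_1$ and $C_1$ are independent, with
\[
T_1=\begin{cases}z_{i,u_i}&\text{with probability }p_\sigma,\\
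2t_1^*&\text{otherwise},\end{cases}\qquad
C_1=\begin{cases}z_{i,u_i+\sigma}&\text{with probability }q_\sigma,\\
\infty&\text{otherwise}.\end{cases}
\]
Here $(p_{1},q_{1})=(1/3,1/2)$ and $(p_{-1},q_{-1})=(1/2,1/3)$. Assumption
\ref{as:basic} holds with $\delta=1/6$. We have $S_0^*=7/12$ and
$S_1^*=7/12+\sigma/12$. Each slice is either the constant $7/12$ or a function
$i\mapsto1-p_\sigma1\{i\le k\}$ with $0\le k\le D$. There are $2D+2$ such functions.

For either $\sigma$, a subject with $X=i$ and $A=1$ has three possible records, each
of probability $1/3$: an event at $z_{i,u_i}$, censoring at $z_{i,u_i+\sigma}$, or an
event at $2t_1^*$. Draw the $u_i$ independently and uniformly. The $n$ covariates are
distinct with probability at least $1-n^2/(2D)=19/20$. Given distinct covariates and
the treatments, the records are independent under either mixture. Their laws differ
only in that a censoring index is uniform on $\{2,\dots,D+1\}$ or on
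$\{0,\dots,D-1\}$. The two mixtures are therefore within total variation distance
$1/20+2n/D\le1/4$.

The regret is $(1-\int\tilde d_1\,dP_X)/12$ if $\sigma=1$, and
$(\int\tilde d_1\,dP_X)/12$ if $\sigma=-1$. Its expectations under the two mixtures
sum to at least $(1-1/4)/12=1/16$. Hence some law in $\mathcal P$ has expected regret
at least $1/32$.
\end{proof}

\end{document}
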